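\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem 1}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Hs}{\mathcal{H}_s}
\newcommand{\Hc}{\mathcal{H}_c}
\newcommand{\Reg}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Hyb}{\mathrm{Hyb}}
\newcommand{\risk}{\mathcal{L}_{\D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cin}{C_{\Omega}}
\newcommand{\Cout}{C_{\overline{\Omega}}}

\title{Generalization of Hybrid Interpretable Models:\\
A Simpler Proof and a Sharper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hybrid classifier answers with an interpretable model on one region of the
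input space and with a black box elsewhere. Ferry, Laberge and A\"ivodji proved
a Probably-Approximately-Correct (PAC) bound for such classifiers that depends
on the transparency, that is, the probability of the interpretable region.
Their proof conditions on how the sample is split and studies the two
components separately. We give a proof of a few lines that does neither. It
treats the hybrid model as a single classifier, applies the classical union
bound for finite classes, and concludes with the inequality
$\min(1,uv)\le\min(1,u)+\min(1,v)$. This recovers both parts of the theorem
with their exact constants. It also shows that, at every transparency, the
theorem is implied by a bound in which transparency does not appear. The gap is
at least quadratic: when the theorem bounds the failure probability by
$\delta<1$, that probability is at most $\delta^2/4$.
\end{abstract}

\section{Introduction}

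When predictions affect people, one wants a model that is both accurate and
understandable. Short rule lists and small trees can be read and audited, but
they may be too rigid for some inputs. Hybrid interpretable models
\citep{wang2019,pan2020,wanglin2021} offer a compromise, in which a gate passes
some inputs to a simple model and leaves the others to a black box. The share
handled by the simple model is called the \emph{transparency}. Recent work has
provided guarantees on coverage and accuracy for decision lists
\citep{frost2024}, algorithms for decision trees \citep{schwartz2026}, and an
analysis of which groups receive the interpretable predictions
\citep{zare2026}. For related gated architectures, PAC-Bayesian bounds are
available \citep{akretche2024,diaby2026}.

How much data does a hybrid model need? \citet[Theorem~1]{ferry2023} answer this
question for finite classes in the realizable setting, with a bound that is an
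explicit function of the transparency.\footnote{We use the statement and proof
of the March 2023 arXiv version. A journal version appeared in 2024, whose full
text we were unable to consult.} Their proof is the only one we know. It writes
the data distribution as a mixture, conditions on the number of examples that
reach the simple model, and distinguishes three cases. In the main case, it
attributes a failure of the system to one of the two components and applies the
finite-class bound of \citet{blumer1987} to each under its conditional
distribution. A chain of manipulations of binomial sums then assembles the
pieces.

We show that the model does not need to be taken apart. The finite-class
argument, applied to the whole model, already gives a stronger conclusion. What
remains is a comparison of two numbers, which involves no classifier and no
data. Our contributions are the following:
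\begin{itemize}
    \item We give a short, self-contained proof of the full theorem. It uses no
    conditional distribution, no decomposition of the risk, and no analysis of
    the individual components.
    \item We deduce that any nontrivial failure probability $\delta$ given by
    the theorem can be replaced by $\delta^2/4$, and we explain the ``sweet
    spot'' of the bound.
    \item We give a separate direct proof of a guarantee on each component,
    which is not part of the theorem but is implicit in its original proof.
\end{itemize}

\section{Hybrid Interpretable Models: a Simpler Analysis}

We first fix the notation. \textbf{Section~\ref{sec:pac}} then states the
theorem and describes the new proof, and \textbf{Section~\ref{sec:sweet}} draws
the consequences for transparency.

\subsection{Definitions}

The setting is that of \citet{ferry2023}. Let $\Hs$ (simple models) and $\Hc$
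(complex models) be finite sets of classifiers $\X\to\{0,1\}$, and let $\Reg$ be
a finite family of subsets of $\X$. All of these objects are assumed measurable.
A \emph{hybrid model} is a triplet
$h=\langle h_c,h_s,\Omega\rangle\in\Hyb:=\Hc\times\Hs\times\Reg$, which predicts
\[
    h(x)=\begin{cases} h_s(x) & \text{if } x\in\Omega,\\
                       h_c(x) & \text{if } x\notin\Omega.\end{cases}
\]
Given a distribution $\D$ on $\X\times\{0,1\}$, the \emph{risk} of $h$ is
$\risk(h):=\Prob_{(x,y)\sim\D}[h(x)\neq y]$. Its \emph{transparency} is
$\Cin:=\Prob_{(x,y)\sim\D}[x\in\Omega]$, and we write $\Cout:=1-\Cin$.

The training set $S\sim\D^M$ consists of $M\ge1$ independent examples. A model
is \emph{consistent} if it makes no error on $S$. Empirical Risk Minimization
(ERM) over a set of models returns a member $h_S$ with the fewest errors on $S$,
with ties broken arbitrarily.

\subsection{The Hybrid Bound Follows from the Classical One}\label{sec:pac}

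\begin{theorem}[\citealp{ferry2023}]\label{thm:main}
Let $\epsilon>0$, and suppose that some
$\langle h_c^\star,h_s^\star,\Omega^\star\rangle\in\Hyb$ has zero risk. For
$\Omega\in\Reg$, set
\begin{align*}
    \B_\Omega:={}&(1-|\Hc|)\,\Cin^M+(1-|\Hs|)\,\Cout^M\\
    &+|\Hc|\,(\Cout e^{-\epsilon}+\Cin)^M+|\Hs|\,(\Cin e^{-\epsilon}+\Cout)^M .
\end{align*}
Then ERM over $\Hyb$ satisfies
\begin{equation}\label{eq:general}
    \Prob_{S\sim\D^M}[\risk(h_S)>\epsilon]\le\sum_{\Omega\in\Reg}\B_\Omega .
\end{equation}
When the region $\Omega^\star$ is given to the learner, ERM over
$\Hc\times\Hs\times\{\Omega^\star\}$ satisfies
\begin{equation}\label{eq:oracle}
    \Prob_{S\sim\D^M}[\risk(h_S)>\epsilon]\le\B_{\Omega^\star}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The idea is the following. Each region carries $|\Hs||\Hc|$ hybrid models, so
the classical argument \citep[see also][Chapter~2]{blumer1987,shalev2014} bounds
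its contribution to the failure probability by
\[
    U:=|\Hs|\,|\Hc|\,e^{-\epsilon M}.
\]
For \emph{every} way of writing $M=m+n$, the number $U$ is the product of
$|\Hs|e^{-\epsilon m}$ and $|\Hc|e^{-\epsilon n}$. Up to a correction at $m=0$
and $n=0$, the number $\B_\Omega$ is an average of the \emph{sums} of these same
two factors. Once everything is capped at $1$, a product is at most a sum.

Three ingredients are shared with the original proof: the union bound over
$\Reg$, the finite-class argument, and the generating function of the binomial
law. The new step is the comparison of product and sum, which replaces the whole
study of the two components.

\subsection{Revisiting the Role of Transparency}\label{sec:sweet}

Comparing product and sum through the inequality of arithmetic and geometric
means measures how much Theorem~\ref{thm:main} gives away. We state the result
for the slightly smaller quantity
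\[
    \B^-_\Omega:=\B_\Omega-\big(|\Hs|\,\Cin^M+|\Hc|\,\Cout^M\big)e^{-\epsilon M}.
\]
This refinement is not ours. It is the value that the calculation of
\citet{ferry2023} reaches just before its last inequality.

\begin{proposition}\label{prop:square}
For every transparency $\Cin\in[0,1]$,
\[
    \B_\Omega\ \ge\ \B^-_\Omega\ \ge\ \min\big(1,2\sqrt{U}\big).
\]
Consequently, Theorem~\ref{thm:main} also holds with $\B^-$ in place of $\B$.
In either version, if the right-hand side of \eqref{eq:general} or
\eqref{eq:oracle} equals $\delta<1$, then its left-hand side is at most
$\delta^2/4$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:square}.
\end{proof}

\citet{ferry2023} observe numerically that their bound, integrated over
$\epsilon$, is smallest at an intermediate transparency, which they call a
``sweet spot''. To see why the bound dips, fix $\Cin\in(0,1)$ and
$\tau=\epsilon M$, and let $M\to\infty$. Then
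\[
    \B_\Omega\longrightarrow|\Hs|\,e^{-\tau\Cin}+|\Hc|\,e^{-\tau\Cout}.
\]
The product of the two terms is $U$ at every transparency. If
$\tau>\big|\ln(|\Hc|/|\Hs|)\big|$, their sum is therefore smallest when they are
equal, which happens at
\[
    \Cin=\frac12-\frac{1}{2\tau}\ln\frac{|\Hc|}{|\Hs|}.
\]
The minimum is $2\sqrt U$, so the constant $2$ in Proposition~\ref{prop:square}
cannot be increased. In this regime, the sweet spot is the transparency at which
$\B_\Omega$ loses least against $U$.

This does not contradict the benefits of hybrid models seen in experiments. For
instance, the number of distinct functions obtained with a given region can be
far below $|\Hs||\Hc|$, as in the grid example of \citet{ferry2023}. The
quantity $\B_\Omega$ does not record this reduction.

Transparency does enter naturally if we ask that each component be accurate
\emph{on its own region}. Theorem~\ref{thm:main} makes no such claim and our
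proof of it does not yield one, but the original proof implicitly does. This
guarantee can also be obtained without conditioning. It suffices to measure the
errors made inside a region under $\D$ itself, as is done in multi-group learning
\citep[e.g.,][Theorem~1]{ardeshir2026}.

\begin{proposition}\label{prop:components}
Fix $\Omega\in\Reg$ and $\epsilon>0$. With probability at least $1-\B_\Omega$,
every consistent model $\langle h_c,h_s,\Omega\rangle$ satisfies
\[
    \Prob_{\D}[x\in\Omega,\ h_s(x)\ne y]\le\epsilon\,\Cin
    \qquad\text{and}\qquad
    \Prob_{\D}[x\notin\Omega,\ h_c(x)\ne y]\le\epsilon\,\Cout .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:components}.
\end{proof}

\subsection{Takeaways}

\begin{enumerate}
    \item The PAC bound for finite hybrid models can be proved without looking
    at how the gate divides the sample.
    \item For the overall risk, the classical bound is at least quadratically
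    smaller whenever the hybrid bound is below $1$.
    \item A minimum of $\B_\Omega$ does not by itself show that some
    transparency improves the overall risk. The dependence on transparency is
    better read as the cost of certifying both components separately.
\end{enumerate}

\section{Conclusion}

We derived the generalization theorem of \citet{ferry2023}, with its exact
constants, from the classical union bound and an elementary inequality. The
derivation also shows that the failure probability in the theorem can be
squared. A theoretical account of the regularizing effect of hybrid models will
need more than the two cardinalities used in $\B_\Omega$. A natural next step is
to study how the complexity of the black-box class decreases when it is
restricted to the complement of the interpretable region.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Throughout the appendices, we abbreviate $a=|\Hs|$, $b=|\Hc|$,
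$t=e^{-\epsilon}$, $p=\Cin$ and $q=1-p$, so that $U=ab\,t^M$ and
\[
    \B_\Omega=a(pt+q)^M+(1-a)q^M+b(qt+p)^M+(1-b)p^M .
\]

\begin{restated}
Let $\epsilon>0$, and suppose that some
$\langle h_c^\star,h_s^\star,\Omega^\star\rangle\in\Hyb$ has zero risk. Then
$\Prob[\risk(h_S)>\epsilon]$ is at most $\sum_{\Omega\in\Reg}\B_\Omega$ for ERM
over $\Hyb$, and at most $\B_{\Omega^\star}$ for ERM over
$\Hc\times\Hs\times\{\Omega^\star\}$.
\end{restated}

\begin{proof}
Let $\pi_\Omega$ be the probability that some model with region $\Omega$ and
risk above $\epsilon$ is consistent. In both settings a model of zero risk is
available, so $h_S$ is almost surely consistent. It therefore suffices to show
that $\pi_\Omega\le\B_\Omega$ for each $\Omega$.

There are $ab$ models with region $\Omega$, and a model $h$ of risk above
$\epsilon$ is consistent with probability $(1-\risk(h))^M\le t^M$. Hence
\begin{equation}\label{eq:occam}
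    \pi_\Omega\le\min(1,ab\,t^M).
\end{equation}
For $u,v\ge0$ we have $\min(1,uv)\le\min(1,u)+\min(1,v)$, since the first term
on the right suffices if $u\ge1$ and the second if $u<1$. So, for all integers
$m,n\ge0$ with $m+n=M$,
\begin{equation}\label{eq:split}
\begin{aligned}
    \pi_\Omega&\le\min(1,a\,t^m)+\min(1,b\,t^n)\\
    &\le a\,t^m+(1-a)\ind[m=0]+b\,t^n+(1-b)\ind[n=0].
\end{aligned}
\end{equation}
Now let $m$ and $n$ be the numbers of heads and tails in $M$ independent tosses
of a coin that lands heads with probability $p$. Then $\E[t^m]=(pt+q)^M$ and
$\Prob[m=0]=q^M$, and the same holds for $n$ with $p$ and $q$ exchanged. The
expectation of the last line of \eqref{eq:split} is thus $\B_\Omega$, term by
term.
\end{proof}

\section{Proofs of the Additional Results}

Neither result below is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:square}}\label{app:square}

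With the same coin tosses, let $Z=a\,t^m+b\,t^n$ if $m,n\ge1$, and $Z=1$
otherwise. The last line of \eqref{eq:split} exceeds $Z$ by $b\,t^M$ when $m=0$
and by $a\,t^M$ when $n=0$, and it equals $Z$ otherwise. Therefore
\[
    \E[Z]=\B_\Omega-b\,t^Mq^M-a\,t^Mp^M=\B^-_\Omega .
\]
Since $a\,t^m+b\,t^n\ge2\sqrt{ab\,t^M}$, we always have
$Z\ge\min(1,2\sqrt U)$. Taking expectations gives the first claim.

By \eqref{eq:occam},
$\pi_\Omega\le\min(1,U)\le\min(1,2\sqrt U)\le\B^-_\Omega$, which proves
Theorem~\ref{thm:main} with $\B^-$.

Finally, let $\delta_\Omega$ stand for either $\B_\Omega$ or $\B^-_\Omega$, and
suppose that $\delta=\sum_\Omega\delta_\Omega<1$, where the sum is over the
regions available to the learner. Each $\delta_\Omega$ is nonnegative, hence
below $1$, so the first claim forces $2\sqrt U\le\delta_\Omega$. The failure
probability is then at most
\[
    \sum_\Omega\pi_\Omega\le\sum_\Omega U
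    \le\sum_\Omega\frac{\delta_\Omega^2}{4}\le\frac{\delta^2}{4}.
\]
This proves the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:components}}\label{app:components}

For $g\in\Hs$, let $r(g)=\Prob_\D[x\in\Omega,\ g(x)\ne y]$, and call $g$
\emph{bad} if $r(g)>\epsilon p$. Let $A_g$ be the event that $g$ makes no error
on the examples of $S$ that lie in $\Omega$. For bad $g$ we have
$0\le1-r(g)\le p(1-\epsilon)+q\le pt+q$, so
\[
    \Prob[A_g]=(1-r(g))^M\le(pt+q)^M .
\]
Every $A_g$ contains the event $A$ that no example lies in $\Omega$, which has
probability $q^M$. Counting $A$ only once gives
\[
    \Prob\Big[\bigcup_{g\text{ bad}}A_g\Big]
    \le\Prob[A]+\sum_{g\text{ bad}}\Prob[A_g\setminus A]
    \le q^M+a\big((pt+q)^M-q^M\big).
\]
This bounds the probability that some consistent model violates the first
inequality of the proposition. By symmetry, the second is violated with
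probability at most $p^M+b\big((qt+p)^M-p^M\big)$. The two bounds add up to
$\B_\Omega$. \qed

\end{document}
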